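# Minimum Cut Algorithm for the Global Design of Multiproduct Batch Plants and Sharp Limits on its Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** The design of a multiproduct batch plant is a classical non-convex MINLP, usually solved by enumeration or by neighborhood search. We show that it has a hidden submodular structure, and we determine how well it can be solved in polynomial time. When the stages share one cost exponent $\beta\in(0,1)$ and the volumes are free, there is a fully polynomial approximation scheme. If, in addition, the numbers of units are bounded, an exact global minimum is found with a number of continuous subproblems that is polynomial in the sum of these bounds. Every fixed neighborhood that certifies global optimality, by contrast, has exponential size. With free volumes and different exponents in $[0.5,0.8]$ we come within $1.2\%$ of the optimum. With one exponent and no limits other than maximum volumes we achieve the ratio $2^{1-\beta}+\varepsilon$. Under the Small Set Expansion Hypothesis it is NP-hard to beat $2^{1-\beta}$ in that case, or to beat the elementary ratio 2 in general. Under the same hypothesis, for every fixed finite set of exponents and every combination of equipment limits, the threshold for estimating the optimal cost is exactly the worst gap of a Lagrangean bound.

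**Keywords** MINLP · Batch plants · Multiple minima · Exact neighborhoods · Submodular functions · Approximation

## 1 Introduction

We study the batch plant problem of Grossmann and Sargent [5]. A plant with $M$ stages must make amounts $q_k$ of $N$ products within a horizon $H$. Stage $j$ has $z_j$ parallel units of volume $v_j$, and product $k$ has batch size $x_k$ and cycle time $y_k$:

$$
\min\ \sum_{j=1}^M a_jz_jv_j^{\beta_j}\quad\text{s.t.}\quad v_j\ge s_{kj}x_k,\quad z_jy_k\ge t_{kj},\quad \sum_{k=1}^N \frac{q_ky_k}{x_k}\le H. \tag{1}
$$

The data are positive rationals, the variables are positive, and $z$ is integer. The equipment may be subject to limits of three kinds:

$$
\text{(Z)}\ \ z_j\le Z_j,\qquad \text{(L)}\ \ v_j\ge L_j,\qquad \text{(U)}\ \ v_j\le U_j .
$$

A *design* is a pair $D=(z,v)$ that respects the limits. The best choice of $x$ and $y$ is explicit, so the cost and the time of a design are

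$$
C(D)=\sum_j a_jz_jv_j^{\beta_j},\qquad T(D)=\sum_k q_kY_kX_k,\qquad Y_k=\max_j\frac{t_{kj}}{z_j},\quad X_k=\max_j\frac{s_{kj}}{v_j}.
$$

The design is *feasible* if $T(D)\le H$, and OPT is the least cost of a feasible design.

**Assumption A0:** A feasible design exists, and the exponents belong to a fixed finite set of rationals in $(0,1)$.

A *class* of plants is specified by this set and by the kinds of limits allowed.

García-Palomares, García-Urrea and Rodríguez-Hernández [3, Section 5] solve an instance of (1), their Model-M, without derivatives. They regard the optimal cost $f(z)$ for fixed $z$ as a black box and search an $\ell_1$ neighborhood of $z$. They note that this need not give a global minimum, and they leave open the choice of a neighborhood suited to the application. The discrete steepest descent method of [11] has also been tested on a version of this model with fixed neighborhoods. The global methods, branch and bound [5] and outer approximation after a logarithmic change of variables [8], have no polynomial bound. We know of no earlier polynomial guarantee beyond the factor 2 obtained by rounding up the continuous relaxation, nor of any sharp hardness result.

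One quantity governs our results. A *mixture* consists of two designs $D,D'$ with weights $1-w$ and $w$, where $0\le w\le1$. Its cost and its time are the weighted averages. Let MIX be the infimum of the costs of mixtures with time at most $H$. Clearly $\mathrm{MIX}\le\mathrm{OPT}$. The *gap* of a class is

$$
\gamma=\sup\ \mathrm{OPT}/\mathrm{MIX},
$$

taken over its instances. We prove that OPT can be estimated within $\gamma+\varepsilon$ in polynomial time. Under the Small Set Expansion Hypothesis (SSEH), no factor below $\gamma$ is possible unless P = NP. In the following cases our algorithm also returns a design with the stated ratio, up to $\varepsilon$.

| Limits allowed | Exponents | Gap $\gamma$ |
|---|---|---|
| none, or (Z) | one | $1$ |
| none, or (Z) | in $[0.5,0.8]$ | below $1.012$ |
| (U) only | one, $\beta$ | $2^{1-\beta}$ |
| (U) together with (L) or (Z) | any | $2$ |

The first row contains all classes with $\gamma=1$.

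Several tools are borrowed: minimization on lattices [1, 2, 15, 16], its representation by cuts [6, 12], the linearization of a product by a parameter [9], and the rounding of a pair of Lagrangean solutions [7]. The idea of converting the gap of a relaxation into a matching hardness result comes from the theory of constraint satisfaction [13]. Our reduction is a different one and starts from a theorem of Manurangsi [10].

Section 2 uncovers the structure of the model. Section 3 states the algorithm and its guarantees. Section 4 treats the question about neighborhoods. Section 5 proves the lower bounds, and Section 6 lists what remains open.

## 2 Algorithmic description

### 2.1 Easy constraints

We first replace the horizon constraint by a price $\lambda>0$ on time, and put

$$
V(\lambda)=\min_D\ C(D)+\lambda T(D).
$$

Averaging over a mixture gives

$$
V(\lambda)\le \mathrm{MIX}+\lambda H. \tag{2}
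$$

The structure of the model appears when units and volumes are ordered in opposite directions. We write $\vee$ and $\wedge$ for the componentwise maximum and minimum.

**Lemma 1** *Given designs $D=(z,v)$ and $D'=(z',v')$, let $D^+=(z\vee z',v\wedge v')$ and $D^-=(z\wedge z',v\vee v')$. These are designs, and*

$$
C(D^+)+C(D^-)\le C(D)+C(D'),\qquad T(D^+)+T(D^-)\le T(D)+T(D').
$$

*Proof* The limits are clearly preserved. For real numbers,

$$
\max(p,p')\min(u,u')+\min(p,p')\max(u,u')\le pu+p'u'. \tag{3}
$$

Taking $p=z_j$ and $u=v_j^{\beta_j}$ gives the inequality for $C$. For each product,

$$
Y_k^+\le\min(Y_k,Y_k'),\quad X_k^+=\max(X_k,X_k'),\quad Y_k^-=\max(Y_k,Y_k'),\quad X_k^-\le\min(X_k,X_k').
$$

Taking $p=X_k$ and $u=Y_k$ in (3) gives the inequality for $T$. □

**Lemma 2** *The designs with $C(D)\le R$ and $T(D)\le R$ lie in a box whose endpoints are positive and have length polynomial in that of $R$ and the data. This remains true if $z\ge1$ is allowed to be fractional.*

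*Proof* Let $c_j=q_1s_{1j}t_{1j}$. We have $a_jz_jv_j^{\beta_j}\le R$ and $z_jv_j\ge c_j/R$. Hence

$$
v_j^{\beta_j}\le R/a_j,\qquad v_j^{1-\beta_j}\ge a_jc_j/R^2,\qquad 1\le z_j\le R/(a_jv_j^{\beta_j}).\qquad\square
$$

In particular, the minima defining OPT and $V(\lambda)$ are attained.

### 2.2 Basic algorithm

**Lemma 3** *For any limits and any rational $\lambda>0$, one minimum cut yields a design with $C+\lambda T\le(1+\varepsilon)V(\lambda)$. The time is polynomial in $1/\varepsilon$ and in the length of $\lambda$ and the data.*

*Proof* Comparison with an arbitrary design, followed by Lemma 2, confines a minimizer to a box, which we intersect with the limits. Let $\varepsilon'$ be a small constant multiple of $\varepsilon$. Within the box, restrict $v_j$ to the powers of $1+\varepsilon'$ and $z_j$ to their integer parts, keeping the upper endpoints as well. Rounding a design up to this grid does not increase $T$, and it multiplies $C$ by at most $(1+\varepsilon')^2$. We also replace the values $v_j^{\beta_j}$ by nondecreasing rational approximations of relative error $\varepsilon'$.

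Use the variables $r_j=1/z_j$, $v_j$, $x_k$ and $y_k$. Let $x_k$ range over all grid values of $v_j/s_{kj}$, and $y_k$ over all grid values of $t_{kj}r_j$. Each variable $u$ now has polynomially many values $u^1<\dots<u^m$. The problem has two features.

- Each constraint, $v_j\ge s_{kj}x_k$ or $y_k\ge t_{kj}r_j$, has the form $\tilde u\ge cu$.
- Each objective term, $a_jv_j^{\beta_j}/r_j$ or $\lambda q_ky_k/x_k$, has the form $\phi(u)\psi(\tilde u)$. Both factors are positive, $\phi$ is nondecreasing, and $\psi$ is nonincreasing.

Create a node for each statement $[u\ge u^i]$. Identify $[u\ge u^1]$ with the source and the false statement $[u\ge u^{m+1}]$, where $u^{m+1}=\infty$, with the sink. The source side of a cut will consist of the true statements.

Add an arc of infinite capacity from $[u\ge u^{i+1}]$ to $[u\ge u^i]$. For each constraint, add one from $[u\ge u^i]$ to $[\tilde u\ge\tilde u^l]$, where $l$ is the least index with $\tilde u^l\ge cu^i$. The finite cuts then correspond exactly to the assignments that satisfy the constraints.

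By taking successive differences, write

$$
\phi(u)=\sum_i\phi_i\,\mathbf 1[u\ge u^i],\qquad \psi(\tilde u)=\sum_l\psi_l\,\mathbf 1[\tilde u<\tilde u^{l+1}],\qquad \phi_i,\psi_l\ge0 .
$$

Add an arc of capacity $\phi_i\psi_l$ from $[u\ge u^i]$ to $[\tilde u\ge\tilde u^{l+1}]$. The capacity of a finite cut is now the objective value of its assignment. □

### 2.3 The hard constraint

We now restore the horizon. Let REL be the optimal cost when $z\ge1$ may be fractional.

**Lemma 4** *We have $\mathrm{REL}\le\mathrm{MIX}\le\mathrm{OPT}\le2\,\mathrm{REL}$. A feasible design of cost at most $(2+\varepsilon)\mathrm{REL}$ can be found in polynomial time.*

*Proof* The functions $C$ and $T$ are convex in $(\log z,\log v)$. The weighted geometric mean of the designs of a mixture is therefore a fractional design with no larger cost or time. This proves $\mathrm{REL}\le\mathrm{MIX}$. Rounding $z$ up preserves feasibility and at most doubles the cost.

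The computation needs some care, because $T\le H$ must hold exactly. Define the floors $Y_k^0=\max_jt_{kj}/Z_j$ and $X_k^0=\max_js_{kj}/U_j$, where an absent limit counts as $\infty$. By A0, $\sum_kq_kY_k^0X_k^0\le H$.

The design $z_j=\min(Z_j,K)$, $v_j=\min(U_j,K)$ is feasible for some integer $K$ of polynomial length. Indeed, either all floors are positive and such a $K$ attains them, or the time decreases like $1/K$. Lemma 2 thus gives a box containing a relaxed minimizer.

In this box, convex optimization [4] finds a fractional design $(\bar z,\bar v)$ of cost at most $(1+\varepsilon)\mathrm{REL}$ and time at most $H+\xi$, with work polynomial in $\log(1/\xi)$. Choose $\xi$ below the least value in the box of any term $\frac{\varepsilon}{1+\varepsilon}q_kY_kX_k$. Put

$$
z_j=\min(Z_j,\lceil(1+\varepsilon)\bar z_j\rceil),\qquad v_j=\min(U_j,(1+\varepsilon)\bar v_j).
$$

No factor $Y_k$ or $X_k$ increases, and each one either reaches its floor or is divided by at least $1+\varepsilon$. If all reach their floors, the design is feasible. Otherwise the time drops by at least $\xi$, and it is again feasible. The cost is at most $2(1+\varepsilon)^3\mathrm{REL}$, and we rescale $\varepsilon$. □

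From now on $\varepsilon\le1/10$, and $A$ is a rational number with $\mathrm{OPT}\le A\le3\,\mathrm{MIX}$, supplied by Lemma 4. For $i=1,\dots,I=\lceil5/\varepsilon\rceil$, let $\lambda_i=i\varepsilon A/H$, and let $D_i$ be the design given by Lemma 3 for $\lambda_i$. By (2),

$$
C(D_i)+\lambda_iT(D_i)\le(1+\varepsilon)(\mathrm{MIX}+\lambda_iH). \tag{4}
$$

**Lemma 5** *Suppose that (Z) or (U) is absent. Then at most two of the designs $D_i$ form a mixture with time at most $H$ and cost at most $(1+24\varepsilon)\mathrm{MIX}$.*

*Proof* Double either all the units or all the volumes of an optimal design. The result has cost at most $2A$ and time at most $H/2$. Since $\lambda_IH\ge5A$,

$$
\lambda_IT(D_I)\le1.1\,(2A+\lambda_IH/2)<\lambda_IH .
$$

Hence there is a first index $i$ with $T(D_i)\le H$. If $i=1$, then (4) shows that $D_1$ alone suffices.

Otherwise mix $D_{i-1}$ and $D_i$ so that the time is exactly $H$, and let $\lambda=\lambda_{i-1}$. By (4), both designs satisfy

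$$
C+\lambda T\le(1+\varepsilon)(\mathrm{MIX}+\lambda H+\varepsilon A).
$$

Average, subtract $\lambda H$, and use $\lambda H\le5A$ and $\mathrm{MIX}\le A$. The cost of the mixture is at most $\mathrm{MIX}+8\varepsilon A$. □

## 3 Algorithm

A mixture cannot be built, so we must recover a single design. Figure 1 uses two repairs. Line 5 resizes all vessels. Line 6 replicates the whole plant and then shrinks its vessels. Both produce time exactly $H$.

```
1. Compute the design of Lemma 4, store it, and compute A
2. FOR i = 1, ..., ceil(5/ε)
3.     Compute D_i = (z, v) by a minimum cut
4.     θ = T(D_i)/H,  m = ceil(θ)
5.     Store (z, θv) if it respects the limits
6.     Store (mz, θv/m) if it respects the limits
7. END FOR
8. Return the cheapest stored design (compared to relative accuracy ε)
```
**Fig. 1** Minimum cut algorithm

For $0<b\le B<1$ define

$$
\Gamma(b,B)=\min_{0<c\le1/2}\ \max_{\beta\in\{b,B\}}\ \frac1{(1+\beta)(1-c)}\left(\frac{\beta}{(1+\beta)c}\right)^{\beta}.
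$$

The choice $c=\beta/(1+\beta)$ gives $\Gamma(\beta,\beta)=1$, and $c=0.39$ gives $\Gamma(0.5,0.8)<1.012$.

**Theorem 1** *Under A0, the algorithm runs in time polynomial in the length of the data and $1/\varepsilon$. It returns a feasible design of cost at most $(\rho+O(\varepsilon))\,\mathrm{MIX}$, where*

*(a) $\rho=2$ for every plant;*

*(b) $\rho=\Gamma(b,B)$ if there are no volume limits and the exponents lie in $[b,B]$;*

*(c) $\rho=2^{1-\beta}$ if all exponents equal $\beta$ and the only limits are of kind (U).*

*In particular, $\gamma\le\rho$ in each case.*

*Proof* The running time and (a) follow from Lemmas 3 and 4.

(b) Fix $c\in(0,1/2]$, and take the first $i$ with $\lambda_iH\ge\frac c{1-c}\mathrm{MIX}$. Write $\lambda,C,T$ for the values at this index. By (4),

$$
C+\lambda T\le W,\qquad W=(1+O(\varepsilon))\frac{\mathrm{MIX}}{1-c}.
$$

The design in line 5 costs at most $C(T/H)^\beta$ for $\beta=b$ or for $\beta=B$. The weighted arithmetic-geometric mean inequality gives

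$$
C\left(\frac TH\right)^\beta=\frac{C(\lambda T)^\beta}{(\lambda H)^\beta}\le\frac{\beta^\beta\,W^{1+\beta}}{(1+\beta)^{1+\beta}}\left(\frac{1-c}{c\,\mathrm{MIX}}\right)^\beta .
$$

Substituting $W$ and choosing the best $c$ proves (b).

(c) Since $\theta/m\le1$, the design in line 6 always respects the limits. Its cost is $m^{1-\beta}\theta^\beta C(D_i)$.

Take the mixture of Lemma 5 and let $K$ be its cost. It suffices to find a stored design of cost at most $2^{1-\beta}K$. If both of its designs are feasible, the repair of the cheaper one costs at most $K$. Otherwise let their costs be $C,C'$ and their times $\theta H,\theta'H$, with $\theta\le1<\theta'$. Then

$$
(1-w)C+wC'=K,\qquad(1-w)\theta+w\theta'\le1 .
$$

Suppose first that $\theta'\le2$. Hölder's inequality gives

$$
(1-w)(C\theta^\beta)^{\frac1{1+\beta}}+w(C'\theta'^\beta)^{\frac1{1+\beta}}\le K^{\frac1{1+\beta}} .
$$

So one of $C\theta^\beta$ and $C'\theta'^\beta$ is at most $K$. Both designs have $m\le2$, and the claim follows.

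Suppose now that $\theta'>2$. Then

$$
1-w\ge\frac{\theta'-1}{\theta'-\theta}\ge\frac1{2-\theta},
$$

so $C\le(2-\theta)K$. The function $\theta^\beta(2-\theta)$ is largest at $\theta=2\beta/(1+\beta)<1$. The repair of the first design therefore costs

$$
C\theta^\beta\le\frac{2K}{1+\beta}\le2^{1-\beta}K,
$$

because $2^\beta\le1+\beta$. □

## 4 Multiple minima

In this section all exponents equal $\beta$, there are no volume limits, and $2\le Z_j<\infty$. As in [3], let $f(z)$ be the optimal cost for fixed $z$. We write $\mathbf 1$ for the vector of ones and $\chi_S$ for the indicator vector of a set $S$ of stages.

We first show that enlarging a fixed neighborhood cannot guarantee a global minimum at polynomial cost.

**Proposition 1** *For every nonempty proper set $S$ of stages there is a plant with one product in which $\mathbf 1+\chi_S$ is the only point better than $\mathbf 1$. Hence a neighborhood of $\mathbf 1$ that is independent of the data and certifies global optimality has at least $2^M-2$ points.*

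*Proof* Let the demand, the horizon and all size factors be 1. On $S$ take $a_j=1$ and $t_j=\tau$. Off $S$ take $a_j=a\ge1$ and $t_j=1$. Then

$$
f(z)=Y^\beta\sum_ja_jz_j,\qquad Y=\max_jt_j/z_j .
$$

Let $W=\sum_ja_j$. Choose first $a$ large and then $\tau$ so that

$$
W+|S|<W\tau^\beta<W+|S|+1\le W\min(2^\beta,2^{1-\beta}).
$$

Then $1<\tau<2$ and $f(\mathbf 1+\chi_S)=W+|S|<W\tau^\beta=f(\mathbf 1)$. Let $z$ be any third point.

- If $z_j=1$ for some $j\in S$, then $Y=\tau$ and $f(z)>f(\mathbf 1)$.
- If not, but $z_j=1$ for some $j\notin S$, then $Y=1$ and $f(z)\ge W+|S|+1>f(\mathbf 1)$.
- If $m=\min_jz_j\ge2$, then $Y\ge1/m$ and $f(z)\ge m^{1-\beta}W>f(\mathbf 1)$. □

**Remark 1** The loss can be large. Take $Z_j=4$, $\tau=4$ and $|S|=q+1$, and let $a\to\infty$. Then $\mathbf 1$ is a strict local minimum in the $\ell_1$ ball of radius $q$, while the ratio $f(\mathbf 1)/f(\mathbf 1+3\chi_S)$ tends to $4^\beta$. This is about $2.3$ for $\beta=0.6$.

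A search that adapts to the observed values does much better. Let $n=\sum_j(Z_j-1)$. A *chain* is a sequence $z^0=\mathbf 1,\dots,z^n=Z$ that adds one unit at each step.

**Theorem 2** *Under the assumptions of this section, $g=f^{1/(1+\beta)}$ is submodular:*

$$
g(z\vee z')+g(z\wedge z')\le g(z)+g(z'). \tag{5}
$$

*A global minimizer of $f$ can be found with a number of exact evaluations of $f$ that is polynomial in $n$. Its optimality can be certified by the values of $f$ on at most $n+1$ chains.*

*Proof* Multiplying $v$ by $\theta$ changes $(C,T)$ into $(\theta^\beta C,T/\theta)$. This has two consequences:

$$
f(z)=H^{-\beta}\inf_v\,CT^\beta,\qquad\min_{\theta>0}\,(\theta^\beta C+T/\theta)=\kappa\,(CT^\beta)^{\frac1{1+\beta}},
$$

where $\kappa=(1+\beta)\beta^{-\beta/(1+\beta)}$. Thus $g(z)$ is a constant multiple of $\min_v\,[C(z,v)+T(z,v)]$. Applying Lemma 1 to the minimizing volumes for $z$ and $z'$ gives (5).

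Encode $z$ by the set $\{(j,i):1\le i<z_j\}$. These sets form a family closed under union and intersection, on a ground set of $n$ elements. A submodular function on such an explicitly described family can be minimized with a number of evaluations and arithmetic operations polynomial in $n$ [15].

For the certificate we recall the argument of [1, 2]. To a chain associate

$$
\ell(z)=g(\mathbf 1)+\sum_{i:\ z\wedge z^i\ne z\wedge z^{i-1}}\big(g(z^i)-g(z^{i-1})\big).
$$

Each condition in the sum involves one coordinate of $z$, so $\ell$ is separable. It agrees with $g$ on the chain. For each index in the sum, (5) gives

$$
g(z^i)-g(z^{i-1})\le g(z\wedge z^i)-g(z\wedge z^{i-1}).
$$

Summing shows that $\ell\le g$.

Given any probability distribution for $z$, couple its marginals monotonically. The new distribution is supported on a chain, and for that chain the mean of $\ell$ is unchanged. This mean is therefore at least $\min g$. By the minimax theorem, some convex combination of the functions $\ell$ is everywhere at least $\min g$. By Carathéodory's theorem, $n+1$ of them suffice. The combination is a separable minorant of $g$, so its minimum can be checked one coordinate at a time. □

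**Remark 2** By (5), if $z'$ is better than $z$, then so is $z\vee z'$ or $z\wedge z'$. A search never has to add units at some stages while removing them at others.

## 5 Hard instances

### 5.1 An unconditional result

**Proposition 2** *For each fixed common exponent $\beta$, problem (1) with limits (U) is NP-hard. This holds even when all $a_j$, all $s_{kj}$ and all $U_j$ equal 1.*

*Proof* We reduce from the problem of finding a clique of size $c\ge2$ in a graph with $M$ vertices and $N\ge\binom c2$ edges. Add isolated vertices until $M+c+1\le2^{1-\beta}M$. Let vertices be stages and edges be products with demand 1. Put $\eta=1/(4M)$. Let $t_{kj}=1+\eta$ if $j$ is an end of edge $k$, and $t_{kj}=1$ otherwise. Set $H=N+\eta\big(N-\binom c2\big)$.

If $S$ is a clique of size $c$, the design $(\mathbf 1+\chi_S,\mathbf 1)$ is feasible and costs $M+c$.

Suppose there is no such clique. Take a feasible design and let $S=\{j:z_j\ge2\}$. Its volumes satisfy $\sum_kY_k/H\le v_j\le1$.

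If $S$ misses a stage, then every $Y_k\ge1$, and $Y_k=1+\eta$ for each edge not contained in $S$. Hence $S$ contains at least $\binom c2$ edges, so $|S|\ge c+1$. The cost is at least $(M+c+1)/(1+\eta)$.

Otherwise $m=\min_jz_j\ge2$ and $Y_k\ge1/m$, so the cost is at least $m^{1-\beta}M/(1+\eta)$. In both cases it exceeds $M+c$. □

### 5.2 The gaps

**Lemma 6** *A class that allows (U) together with (L) or (Z) has $\gamma=2$. The class with one exponent $\beta$ and only (U) has $\gamma=2^{1-\beta}$. A class has $\gamma=1$ if and only if it has one exponent and no volume limits.*

*Proof* The upper bounds follow from Theorem 1. For the lower bounds we use one product, with demand and size factors 1, and a small $\eta>0$.

*(U), and (U) with (L).* Take one stage with $a=t=U=1$, and $H=1-\eta$. Mix the designs $(1,1)$ and $(2,1)$, giving weight $2\eta$ to the second. This shows $\mathrm{MIX}\le1+2\eta$. A feasible design has $zv>1$, so $z\ge2$ and $zv^\beta\ge2^{1-\beta}$. If also $L=1$, its cost is at least 2.

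*(U) with (Z).* Take $a=(1,\eta)$, $t=(1,4-4\eta)$, $U_j=1$, $Z_j=4$ and $H=1-\eta^2$. With unit volumes, $z=(1,4)$ has time 1 and $z=(2,4)$ has time $1-\eta$. Giving weight $\eta$ to the second shows $\mathrm{MIX}\le1+5\eta$. A feasible design has $z_1\ge2$ and $v_1\ge1-\eta$, so it costs at least $2(1-\eta)$.

*(L).* Take two stages with exponent $\beta$, and let $a=(\beta/4,1-\beta/4)$, $t=(2,1)$, $L_j=1$ and $H=3/2$. The equal mixture of $z=(1,1)$ and $z=(2,1)$ with unit volumes costs $1+\beta/8$. A design with $z\ne(1,1)$ costs at least $1+\beta/4$. A feasible design with $z=(1,1)$ costs at least $(4/3)^\beta\ge1+\beta/4$. Thus $\gamma>1$.

*Two exponents $b<B$.* Take two stages with these exponents, $a=(1,1)$, $t=(2,1)$ and no limits. Then

$$
f(z)=z_1Y^bH^{-b}+z_2Y^BH^{-B},\qquad Y=\max(2/z_1,1/z_2).
$$

The first coefficient is least only when $z_1=1$. The second is then at least $2^B$, while it equals 1 at $z=(2,1)$. So no $z$ is optimal for all $H$.

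By Lemma 2, only finitely many $z$ matter near each horizon. Hence at some $H_0$ two different cost curves are both optimal. Their difference is a nonzero combination of $H^{-b}$ and $H^{-B}$, so its zero at $H_0$ is simple. Mix equally the designs on the lower curve at $H_0-\eta$ and at $H_0+\eta$. For small $\eta$ this costs less than the optimum at $H_0$, and the same holds at nearby rational horizons. Thus $\gamma>1$. □

### 5.3 No algorithm beats the gap

SSEH [14] asserts that for every $\delta>0$ there is a $\mu>0$ for which it is NP-hard to distinguish two kinds of regular graphs. In the first kind, some set containing a fraction $\mu$ of the vertices has edge expansion at most $\delta$. In the second, every such set has expansion at least $1-\delta$. We use it only through the following result.

**Manurangsi's theorem** [10] *Under SSEH, for every $\delta>0$ it is NP-hard to distinguish between the following two cases for a hypergraph.*

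- *YES: the vertices split into two halves, each containing at least a fraction $1/2-\delta$ of the edges.*
- *NO: every set of at most half the vertices contains at most a fraction $\delta$ of the edges.*

Call two edges *adjacent* if they intersect. Let $\Omega$ be the set of $r$-tuples of edges, with the uniform probability measure. Call two tuples adjacent if they are adjacent in every coordinate.

**Lemma 7** *In the YES case, $\Omega$ contains $2^r$ disjoint cells, each of measure at least $(1/2-\delta)^r$, with no adjacency between different cells. In the NO case, for every $G\subseteq\Omega$ of measure greater than $r\delta$, the tuples with no neighbor in $G$ have measure at most $r\delta$.*

*Proof* In the YES case, a cell is defined by prescribing the half that contains each coordinate.

In the NO case, let first $r=1$. The union of the edges of $G$ has more than half the vertices. The edges that avoid it therefore have measure at most $\delta$.

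For $r>1$, call a first coordinate *heavy* if its section of $G$ has measure greater than $(r-1)\delta$. The heavy coordinates have measure greater than $\delta$. So all first coordinates, apart from a set of measure at most $\delta$, are adjacent to a heavy one. For each of these, the induction hypothesis applied to that heavy section leaves exceptions of measure at most $(r-1)\delta$. □

**Theorem 3** *Assume SSEH. For every class and every $\rho$ with $1\le\rho<\gamma$, there is a constant $K$ such that it is NP-hard to distinguish feasible instances of the class with $\mathrm{OPT}\le K$ from those with $\mathrm{OPT}>\rho K$.*

*Proof* Fix an instance of the class, with optimum $\mathrm{OPT}_0$, and a mixture $(D,D',w)$ with time at most $H$ and cost $K_0<\mathrm{OPT}_0/\rho$. Since $K_0<\mathrm{OPT}_0$, both weights are positive, one design has time above $H$, and the other has time below $H$. After a small change of $w$, we may therefore assume that the time $T_0$ of the mixture is strictly below $H$ and that $2^rw$ is an integer for some $r\ge1$.

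Let $\overline D$ and $\underline D$ be the componentwise maximum and minimum of $D$ and $D'$, taken in both $z$ and $v$. Choose a rational $\vartheta>0$ with $\vartheta\overline D\le\underline D$. All these objects are now constants. Let $\delta$ be small, and put $\eta=2r\delta$.

Given a hypergraph, build the following plant.

- For each $j$ and $\omega\in\Omega$ there is a stage $(j,\omega)$. It has cost coefficient $a_j/|\Omega|$, and the exponent and limits of stage $j$.
- For each $k$ and $\omega\in\Omega$ there is a product $(k,\omega)$ with demand $q_k/|\Omega|$.
- Product $(k,\omega)$ has time $t_{kj}$ and size factor $s_{kj}$ at stage $(j,\omega')$ if $\omega$ and $\omega'$ are adjacent. Otherwise it has $\vartheta t_{kj}$ and $\vartheta s_{kj}$.
- The horizon is $H'=(1-M\eta)H$.

This plant has polynomial size and belongs to the class. For small $\delta$ it is feasible, since the faster of $D$ and $D'$ can be used in every copy.

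*YES case.* Use $D'$ on $2^rw$ cells, $D$ on the other cells, and $\overline D$ outside the cells. The set outside the cells has measure at most $\eta$.

Consider a product whose index $\omega$ lies in a cell. Every adjacent copy carries the design of that cell or $\overline D$. By the choice of $\vartheta$, the copies that are not adjacent impose no stronger requirement. So this product takes no longer than under the design of its cell. Any other product takes no longer than under $\underline D$.

Each cell has measure at most $(1/2+\delta)^r$. The cost and the time are therefore at most

$$
(1+2\delta)^rK_0+\eta\,C(\overline D)\qquad\text{and}\qquad(1+2\delta)^rT_0+\eta\,T(\underline D). \tag{6}
$$

For small $\delta$ the second quantity is below $H'$.

*NO case.* Take any feasible design. For each $j$, let $z_j^*$ be the least value such that $\{\omega:z_{j,\omega}\le z_j^*\}$ has measure at least $\eta$. Define $v_j^*$ in the same way. Then $D^*=(z^*,v^*)$ is a design of the original instance.

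For each $j$, at least a fraction $1-2\eta$ of the copies have both $z_{j,\omega}\ge z_j^*$ and $v_{j,\omega}\ge v_j^*$. Hence the cost is at least $(1-2\eta)C(D^*)$.

Apply Lemma 7 to the $2M$ sets $\{z_{j,\omega}\le z_j^*\}$ and $\{v_{j,\omega}\le v_j^*\}$. Outside a set of measure at most $2Mr\delta=M\eta$, every $\omega$ has a neighbor in each of them. For such $\omega$, both factors $Y$ and $X$ of product $(k,\omega)$ are at least those of product $k$ under $D^*$. It follows that

$$
(1-M\eta)\,T(D^*)\le H',
$$

so $D^*$ is feasible for the original instance. The cost is thus at least $(1-2\eta)\mathrm{OPT}_0$.

For small $\delta$, this exceeds $\rho$ times the cost bound in (6). Take for $K$ a rational number slightly above that bound. □

We say that an algorithm *estimates* OPT within $\rho$ if it returns a number in $[\mathrm{OPT},\rho\,\mathrm{OPT}]$.

**Corollary 1** *In every class, OPT can be estimated within $\gamma+\varepsilon$ in polynomial time, for each fixed $\varepsilon>0$. If SSEH holds and P ≠ NP, no factor below $\gamma$ is possible. Under these hypotheses, a class has a polynomial approximation scheme if and only if it has one exponent and no volume limits.*

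*Proof* If the class allows both (Z) and (U), then $\gamma=2$ and Lemma 4 applies. Otherwise Lemma 5 computes MIX to any relative accuracy, and $\mathrm{MIX}\le\mathrm{OPT}\le\gamma\,\mathrm{MIX}$. The remaining claims follow from Theorem 3, Lemma 6 and Theorem 1(b). □

## 6 Final remarks

With a common exponent, the hardness of batch plant design comes from the volume limits acting together with the fixed horizon. If the volumes are free, or if time is priced, minimum cuts solve the model to any relative accuracy. The neighborhood question of [3] has a corresponding answer. With free volumes, no small fixed neighborhood is exact, but polynomially many chains suffice. With maximum volumes, no polynomial method is exact unless P = NP.

Model-M has limits of all three kinds, so it belongs to a class with threshold 2. Theorem 2 applies to it only as a relaxation, while the lower bound (2) applies directly. The thresholds describe the worst case, and we have made no numerical experiments.

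Three questions remain open. We have not computed $\gamma$ for classes with minimum volumes but no maximum volumes, nor for several exponents except where $\gamma=2$. In those classes Corollary 1 estimates the cost within $\gamma+\varepsilon$ without producing a design of that quality. Finally, the sharp lower bounds depend on SSEH, and we do not know how to derive them from P ≠ NP alone.
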